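\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title[Entropy and Information of CUE-Schur Measures]{Entropy and Information of Near-Critical CUE-Schur Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Introduction}
Novak \cite{Novak} recently turned Okounkov's Schur measures \cite{Okounkov} into a disordered system. One draws a Haar unitary $U_N$, and then a partition $\lambda$ with probability $\P_N(\lambda)$ proportional to $q^{|\lambda|}|s_\lambda(U_N)|^2$. At near-critical fugacity $q=e^{-c/N}$ the free energy is extensive and self-averaging, as it is in a spin glass. The model suggests an inverse question: how much does an observer who sees only the partition learn about the matrix? In the Sherrington-Kirkpatrick model, one spin configuration carries an extensive amount of information about the couplings. Already at inverse temperature $\beta<1$, the free energy computed in \cite{ALR} gives $\beta^2N/4+o(N)$.

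The answer for CUE-Schur measure is much smaller, and to leading order it does not depend on $c$. We prove that for every fixed $c>0$ the mutual information between matrix and partition satisfies
\[
I(U_N;\lambda)=\Big(\frac12+o(1)\Big)\log N .
\]
We also find an explicit product Bernoulli measure, containing no disorder, from which $\P_N$ has expected relative entropy $(1+o(1))\log N$. Half of this is the cost of fixing the number of particles, and the other half is the information about $U_N$. It follows that the expected entropy of $\P_N$ is $\eta_cN-(1+o(1))\log N$, with $\eta_c$ an explicit integral. These statements are Theorem \ref{thm:Main} and Corollary \ref{cor:Entropy}. The near independence of the sites is caused by the disorder. The cyclotomic Schur measure of \cite{Novak} puts exactly one particle in each residue class modulo $N$, and at the same fugacity its relative entropy from any product measure is at least of order $N$.

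The measure $\P_N$ is determinantal, and entropies of determinantal measures are hard to compute even to leading order \cite{LS}. The bounds of Anari, Oveis Gharan and Vinzant \cite{AOV} locate the entropy of an $N$-particle determinantal measure within an additive error $N$. M\'esz\'aros \cite{Meszaros} proved that the entropy per site converges for locally convergent kernels concentrated near the diagonal, whereas our kernel is spread over distances of order $N$. The closest solvable model is a uniformly random projection of rank $N$ on $2N$ sites, whose participation entropies are studied in \cite{CDAL}. There, unitary invariance makes each probability a product of independent beta variables, and a direct calculation gives mutual information $\frac12\log N+O(1)$. Our kernel depends on $N$ random parameters rather than order $N^2$, and has no such invariance.

We reveal the sites in random order, as in \cite{BCKL,Meszaros} and in the localization schemes of \cite{CE}. The conditional kernel is then a martingale, a property exploited in \cite{BQS}. We first show that its normalized entries stay of order $n^{-1/2}$ when about $n$ sites remain. Next we show that entrywise products of conditional kernels relax to rank one or to zero. Applying this to two environments compatible with the same observations identifies the rate at which the observer learns. We treat only CUE disorder with $c$ fixed, and we do not determine the $o(\log N)$ terms.

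\section{Near-Critical CUE-Schur Measures}
Throughout, $c>0$ is fixed, $q=e^{-c/N}$, and $N$ is large. Constants $C$ may depend on $c$ and on their subscripts. The eigenvalues $u_1,\dots,u_N$ of the Haar unitary $U=U_N$ are listed in uniformly random order. We write $\bP$ and $\E$ for probability and expectation over all randomness.

\subsection{The correlation kernel}
A partition $\lambda$ with at most $N$ parts is encoded by particles at the sites $\kappa_i=\lambda_i+N-i$ of $\N_0$. Let $X_k\in\{0,1\}$ be the occupation number of site $k$. By the bialternant formula,
\[
\P_N(\lambda)=\frac{q^{|\lambda|}}{Z_N}|s_\lambda(U)|^2\ \propto\ \big|\det[(\sqrt q\,u_j)^{\kappa_i}]\big|^2 .
\]
Thus $\P_N$ is determinantal, and its kernel $K$ is the orthogonal projection of $\ell^2(\N_0)$ onto the span of the sequences $((\sqrt q\,u_j)^k)_{k\ge0}$. Identify $\ell^2(\N_0)$ with the Hardy space $H^2$. This span is then the orthogonal complement of $BH^2$, where
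\[
B(z)=\prod_{j=1}^N\frac{\sqrt q-u_jz}{1-\sqrt q\,u_jz}=\sum_{k\ge0}b_kz^k .
\]
Since $|B|=1$ on the unit circle, the functions $z^sB$ are orthonormal, and
\begin{equation}\label{eqn:Kernel}
K_{ij}=\delta_{ij}-\sum_{s=0}^{\min(i,j)}b_{i-s}\overline{b}_{j-s}=\sum_{s\ge1}b_{i+s}\overline{b}_{j+s}.
\end{equation}
The following calculation uses the character method for CUE ratio averages \cite{BG}.

\begin{thm}\label{thm:Mean}
We have $\E K_{ij}=\rho_i\delta_{ij}$, where
\[
\rho_k=1-\frac{q^{N-k}+q^{N+k+1}}{1+q}\quad(k\le N),\qquad
\rho_k=\frac{q^{k+1}(q^{-N}-q^N)}{1+q}\quad(k\ge N).
\]
Moreover, $\E|K_{k+d,k}|^2\ge q^d\rho_k^2/N$ whenever $d\ge N$.
\end{thm}

\begin{proof}
Replacing $U$ by $\zeta U$, with $|\zeta|=1$, multiplies $K_{ij}$ by $\zeta^{i-j}$. Hence the off-diagonal means vanish. For $j\ge1$, the Pieri rule gives
\begin{align*}
b_j&=q^{\frac{N+j}2}\sum_{r=0}^j(-q)^{-r}e_r(U)h_{j-r}(U)\\
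&=q^{\frac{N+j}2}(1-q^{-1})\sum_{0\le r<\min(j,N)}(-q)^{-r}s_{(j-r,1^r)}(U).
\end{align*}
By Schur orthogonality, $\E|b_j|^2=\frac{1-q}{1+q}(q^{|N-j|}-q^{N+j})$. Summing over $j>k$ gives $\rho_k$.

Let $d\ge N$. By the Murnaghan-Nakayama rule, the only hook with at most $N$ rows in the expansion of $s_{(j-r,1^r)}(U)\Tr U^d$ is $(j+d-r,1^r)$, and its coefficient is one. Therefore $\E[b_{j+d}\overline b_j\Tr U^{-d}]=q^{d/2}\E|b_j|^2$, and \eqref{eqn:Kernel} gives $\E[K_{k+d,k}\Tr U^{-d}]=q^{d/2}\rho_k$. Now use Cauchy-Schwarz and $\E|\Tr U^d|^2=N$.
\end{proof}

Put $w_k=\rho_k(1-\rho_k)$ and $w(S)=\sum_{k\in S}w_k$. The sequence $\rho_k$ decreases from $\rho_0=1-e^{-c}$, and
\[
w_k\asymp\rho_k\asymp q^k,\qquad w(\N_0)\asymp N .
\]

\subsection{Entropy and information}
Write $H$ for Shannon entropy and $D$ for relative entropy. For Bernoulli laws we denote them by $\ent(p)$ and $\kl(p,p')$. Let $\overline\P_N=\E\P_N$. The mutual information is
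\[
I_N=I(U;\lambda)=H(\overline\P_N)-\E H(\P_N).
\]
Let $\Q_N$ be the law of independent Bernoulli variables with means $\rho_k$, $k\in\N_0$. Since $\log\Q_N(X)$ is affine in $X$,
\begin{equation}\label{eqn:Entropies}
\begin{split}
\E D(\P_N\|\Q_N)&=H(\Q_N)-\E H(\P_N),\\
D(\overline\P_N\|\Q_N)&=H(\Q_N)-H(\overline\P_N).
\end{split}
\end{equation}
In particular,
\begin{equation}\label{eqn:Split}
\E D(\P_N\|\Q_N)=I_N+D(\overline\P_N\|\Q_N).
\end{equation}
A sum of independent Bernoulli variables with variance $v$ has all its atoms bounded by $Cv^{-1/2}$. Since $\overline\P_N$ has exactly $N$ particles,
\begin{equation}\label{eqn:Counting}
D(\overline\P_N\|\Q_N)\ge-\log\Q_N\Big(\sum_kX_k=N\Big)\ge\frac12\log N-C .
\end{equation}
Our task is to bound $\E D(\P_N\|\Q_N)$ from above and $I_N$ from below.

\section{Delocalization of the Kernel}
We measure the deviation of $K$ from its mean by
\begin{equation}\label{eqn:A}
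A_{ij}=\frac{K_{ij}-\rho_i\delta_{ij}}{\sqrt{w_iw_j}},\qquad R_{ij}=|A_{ij}|^2 .
\end{equation}
These arrays, and all arrays built from them, are regarded as integral operators on a weighted space $\ell^2(S,w)$ with $S\subset\N_0$. Thus
\[
(MM')_{ij}=\sum_{l\in S}M_{il}w_lM'_{lj},\qquad \Tr M=\sum_{i\in S}w_iM_{ii}.
\]
We write $\|M\|$ for the operator norm, $\|M\|_2^2=\sum w_iw_j|M_{ij}|^2$ for the squared Hilbert-Schmidt norm, and $\circ$ for the entrywise product. For example, $R=A\circ\overline A$. For any projection $K$, the operator $A$ is unitarily equivalent to a compression of $K-\operatorname{diag}(\rho)$. Hence
\begin{equation}\label{eqn:Contraction}
\|A\|=\|\overline A\|\le1 .
\end{equation}

\subsection{Removing one eigenvalue}
We need an Efron-Stein inequality for the CUE. The case $m=2$ below is a continuous form of the spectral gap bound of \cite{ALOV}. We include a direct proof.

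\begin{prop}\label{prop:ES}
Let $F$ be a bounded symmetric function of $u_1,\dots,u_N$ with values in a finite-dimensional Hilbert space. Let $F^\flat$ be a bounded function of $u_2,\dots,u_N$. For $m=2,4,8,\dots$,
\[
\|F-\E F\|_{L^m}\le C_m\sqrt N\,\|F-F^\flat\|_{L^m}.
\]
\end{prop}

\begin{proof}
The eigenvalue density is $|\psi|^2$, where $\psi=\det[u_j^{i-1}]/\sqrt{N!}$. Let $P_j$ be the orthogonal projection onto functions which are polynomials of degree less than $N$ in $u_j$. These projections commute. Since $F\psi$ is antisymmetric, $P_1\cdots P_NF\psi=(\E F)\psi$. Since $P_1$ fixes $F^\flat\psi$,
\[
\E|F-\E F|^2\le\sum_j\|(1-P_j)F\psi\|^2=N\|(1-P_1)(F-F^\flat)\psi\|^2,
\]
which proves the case $m=2$. Now assume $\E F=0$ and put $\Delta=\sqrt N\|F-F^\flat\|_{L^{2m}}$. Applying this case to $|F|^m$ and $|F^\flat|^m$ gives
\[
\|F\|_{L^{2m}}^{2m}\le\|F\|_{L^m}^{2m}+m^2\Delta^2(\|F\|_{L^{2m}}+\Delta)^{2m-2}.
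\]
The result follows by induction.
\end{proof}

Let $B^\flat,K^\flat,A^\flat$ be formed from $u_2,\dots,u_N$, with $q,\rho,w$ unchanged. Then $K-K^\flat$ is the projection onto the unit vector
\[
f(z)=\frac{\sqrt{1-q}}{1-\sqrt q\,u_1z}B^\flat(z)=\sum_kf_kz^k .
\]
Consequently,
\begin{equation}\label{eqn:RankOne}
A_{ij}-A^\flat_{ij}=\frac{g_i\overline g_j}{N},\qquad g_k=\sqrt{N/w_k}\,f_k .
\end{equation}

\begin{thm}\label{thm:Moments}
For every $m\ge1$,
\[
\E\sum_{i,j\ge0}w_iw_j(NR_{ij})^m\le C_mN^2,\qquad \E\sum_{i\ge0}w_i(NR_{ii})^m\le C_mN .
\]
\end{thm}

\begin{proof}
By H\"older's inequality we may take $m$ to be a power of two. Since $\E A=0$, Proposition \ref{prop:ES} gives $\E(NR_{ij})^m\le C_m\E|g_ig_j|^{2m}$. It therefore suffices to show, for every $m\ge2$, that
\begin{equation}\label{eqn:g}
\E\Big(\sum_kw_k|g_k|^m\Big)^2\le C_mN^2 .
\end{equation}
Put $r=q^{1/m-1/2}$ and $m'=m/(m-1)$. By Hausdorff-Young,
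\[
\sum_kw_k|g_k|^m\le C_mN^{m/2}\sum_k|r^kf_k|^m\le C_mN^{m/2}\|f(r\,\cdot)\|_{L^{m'}(\mathbb T)}^m .
\]
At $z=r\overline u_1e^{i\phi}$ with $|\phi|\le\pi$, we have
\[
|f(z)|\le\frac{C_m\sqrt N}{1+N|\phi|}|B^\flat(z)|,\qquad
|B^\flat(z)|^2=\prod_{j\ge2}\Big(1+\frac{(1-q)(r^2-1)}{|1-\sqrt q\,u_jz|^2}\Big).
\]
Thus $|B^\flat(z)|^{2m}\le\prod_{j\ge2}(1+G(\arg u_jz))$, where $G(\theta)=C_m(1+N|\theta|)^{-2}$. By Hadamard's inequality, the $(s+1)$-point correlation function of the CUE is at most $N^{s+1}$ with respect to normalized arc length. Expanding the product gives $\E|B^\flat(z)|^{2m}\le\exp(N\int G)\le C_m$.

Minkowski's integral inequality now bounds the $L^{2m}(\bP)$ norm of $\|f(r\,\cdot)\|_{L^{m'}(\mathbb T)}$ by $C_mN^{1/m-1/2}$. This is \eqref{eqn:g}.
\end{proof}

\subsection{Entrywise products}
Let $S_0=\{k:q^k>N^{-2}\}$, so that $|S_0|\le CN\log N$. Let $A'$ be formed from an independent copy $U'$ of $U$. An event holds \emph{with overwhelming probability} if it fails with probability $O(N^{-b})$ for every $b$.

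\begin{thm}\label{thm:Gap}
There is $\gamma=\gamma(c)<1$ such that the following hold on $\ell^2(S_0,w)$ with overwhelming probability. The operators $A\circ A$, $A\circ A'$ and $A\circ\overline{A'}$ have norm at most $N^{-1/5}$. The operator $R$ has norm at most $1+N^{-1/5}$, and at most one eigenvalue outside $[-\gamma,\gamma]$.
\end{thm}

\begin{proof}
Condition on $U'$, let $M$ be one of the four operators, and put $Y=M-\E M$ and $Y^\flat=M^\flat-\E M$. On $S_0$ we have $w_k\ge N^{-2}/C$. By \eqref{eqn:g} and Theorem \ref{thm:Moments}, every fixed moment of $\max_{S_0}|g_k|$ and of $\max_{S_0\times S_0}NR_{ij}$ is therefore at most $N^{o(1)}$. By \eqref{eqn:Contraction} and \eqref{eqn:RankOne},
\[
\|Y-Y^\flat\|\le\frac2N\max|g_k|^2,\qquad \|M\|_2\le|S_0|^{1/2}\max|A_{ij}| .
\]
So every fixed moment of $N\|Y-Y^\flat\|$, $\|Y\|_2$ and $\|Y^\flat\|_2$ is at most $N^{o(1)}$, uniformly in $U'$.

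We use Proposition \ref{prop:ES} three times. Applied to $Yv$ for fixed unit vectors $v$, it gives $\|\E Y^2\|\le N^{-1+o(1)}$. Applied to $Y^2$, it gives
\[
\E\|Y^2-\E Y^2\|_2^2\le CN\,\E\big[\|Y-Y^\flat\|^2(\|Y\|_2+\|Y^\flat\|_2)^2\big]\le N^{-1+o(1)}.
\]
Hence $\E\|Y\|\le N^{-1/4+o(1)}$. Applied to $\|Y\|$ with $m$ large, it then shows that $\|Y\|\le\frac12N^{-1/5}$ with overwhelming probability.

It remains to examine $\E M$. For the mixed products it vanishes. For $A\circ A$ it is diagonal by rotation invariance, so its norm is at most $N^{-1+o(1)}$. Finally, consider $\E R$ on all of $\N_0$. Since $K^2=K$, we have $\sum_jw_j\E R_{ij}=1$, so $\E R$ is a self-adjoint Markov operator. Theorem \ref{thm:Mean} gives $\E R_{ij}\ge1/(CN)$ for $|i-j|\ge N$. For any $i,j$, at least $N$ sites $l<5N$ lie at distance at least $N$ from both. Hence $((\E R)^2)_{ij}\ge\theta/w(\N_0)$ for some $\theta=\theta(c)>0$. By Doeblin's argument, $\E R$ has norm at most $\sqrt{1-\theta}$ on functions of mean zero. The min-max principle completes the proof.
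\end{proof}

\section{Revealing the Particles}
In this section we show that delocalization survives conditioning, and deduce that $I_N=O(\log N)$.

\subsection{The conditional kernel}
Give the sites independent $\mathrm{Exp}(1)$ clocks $\tau_k$, independent of $(U,X)$. For $0\le t\le t_*=\log(N/100)$, put
\[
n=n_t=Ne^{-t},\qquad S_t=\{k:\tau_k>t,\ q^k>n_t^{-2}\}.
\]
If $k$ leaves $S_t$ because its clock rings, then $X_k$ is \emph{revealed}. If it leaves for the other reason, or lies outside $S_0$, then $k$ is \emph{discarded} and $X_k$ is never seen. Site $k$ is discarded with probability at most $q^{-k/2}/N$, so
\begin{equation}\label{eqn:Discard}
\E\sum_{k\text{ discarded}}\big(\rho_k+\ent(\rho_k)\big)\le C .
\end{equation}

Let $\cO_t$ be the record of the times, sites and values revealed up to time $t$. Given $U$ and $\cO_t$, the unrevealed sites are determinantal with a projection kernel \cite[\S6]{Lyons}. From now on $K$ denotes this kernel, and $A,R$ are defined from it on $S_t$ by \eqref{eqn:A}. The Schur complement formula shows that revealing $X_k$ replaces $A_{ij}$ by
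\begin{equation}\label{eqn:Update}
A_{ij}-\xi A_{ik}A_{kj},\qquad \xi=\frac{w_k(X_k-K_{kk})}{K_{kk}(1-K_{kk})},
\end{equation}
and then deletes row and column $k$.

Fix $0<\eps\le1/4$. Call the state at time $t$ \emph{regular} if
\[
|S_t|<n^{1+\eps}\quad\text{and}\quad nR_{ij}<n^\eps\text{ for all }i,j\in S_t .
\]
Let $\sigma$ be the first irregular time, with $\sigma=\infty$ if there is none. We write $x\prec y$, or $x=O_\prec(y)$, for a deterministic bound $|x|\le Cn^{C\eps}y$ valid in regular states, with $C$ independent of $N,t,\eps$. If an array has entries $\prec s$, then its rows have norm $\prec n^{1/2}s$ and its Hilbert-Schmidt norm is $\prec ns$.

In a regular state, $K_{kk}/\rho_k$ and $(1-K_{kk})/(1-\rho_k)$ differ from one by at most $|A_{kk}|<1/5$. The identity $K^2=K$ gives
\begin{equation}\label{eqn:Rows}
\sum_{j\in S_t}w_jR_{ij}=1+O_\prec(n^{-1/2})-\frac1{w_i}\sum_{j\text{ discarded by time }t}|K_{ij}|^2 .
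\end{equation}
By the Schur test, $\|R\|\le1+O_\prec(n^{-1/2})$.

For a function $F$ of the state, let $\Delta_kF$ be its change when $k$ is revealed. Let $\E_k$ average over $X_k$, which is Bernoulli with mean $K_{kk}$. Put
\[
\cL F=\sum_{k\in S_t}\E_k\Delta_kF,\qquad \Gamma F=\sum_{k\in S_t}\E_k(\Delta_kF)^2 .
\]

\subsection{One step}
We shall later update the kernel of a second environment $U'$ using the same record $\cO_t$, whose values still come from $U$. This produces $K',A',R',\xi'$, well defined up to their own first irregular time $\sigma'$. We describe one step in this generality.

Let $A_1,A_2\in\{A,\overline A,A',\overline{A'}\}$ be regular. Each obeys \eqref{eqn:Update} with its own coefficient $\xi_a\in\{\xi,\xi'\}$, and
\begin{equation}\label{eqn:Xi}
\begin{gathered}
|\xi_a|\le2,\qquad \E_k\xi_a\xi_b=w_k(1+O_\prec(n^{-1/2})),\\
\E_k\xi=0,\qquad \E_k\xi'=w_k(A_{kk}-A'_{kk})(1+O_\prec(n^{-1/2})).
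\end{gathered}
\end{equation}
Before $k$ is deleted, the Hermitian array $M=A_1\circ A_2$ changes by
\[
W=-\xi_1V_1-\xi_2V_2+\xi_1\xi_2J .
\]
Here $J_{ij}=M_{ik}M_{kj}$ and $(V_1)_{ij}=(A_1)_{ik}(A_2)_{ij}(A_1)_{kj}$, and $V_2$ is obtained by exchanging $A_1$ and $A_2$. We have $\sum_kw_kJ=M^2$ and
\begin{equation}\label{eqn:Sizes}
M_{ij}\prec n^{-1},\quad (V_a)_{ij},W_{ij}\prec n^{-3/2},\quad J_{ij}\prec n^{-2},\quad \|W\|\prec n^{-1}.
\end{equation}
The last bound uses \eqref{eqn:Contraction}: the operator $V_1$ is $A_2$ multiplied on each side by a function of size $\prec n^{-1/2}$.

\subsection{Persistence of delocalization}
The entries of $R$ are controlled by the quantities
\[
x_i=(R^2)_{ii},\qquad z_i=(R^4)_{ii}.
\]
Fix $i,j\in S_0$, possibly equal. In the \emph{protected process} these sites are never revealed or discarded, so that $\cL$ and $\Gamma$ omit $k=i,j$.

\begin{prop}\label{prop:Local}
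In a regular state of the protected process, up to errors $O_\prec(n^{-3/2})$,
\[
\cL z_i\le z_i,\qquad \cL x_i\le9z_i,\qquad \cL R_{ij}\le x_i+x_j .
\]
Revealing a site changes each of $z_i,x_i,R_{ij}$ by $O_\prec(n^{-3/2})$. Moreover,
\[
\Gamma z_i,\ \Gamma x_i\prec n^{-3},\qquad \Gamma R_{ij}\le CR_{ij}(x_i+x_j)+O_\prec(n^{-3}).
\]
\end{prop}

\begin{proof}
Take $A_1=A$ and $A_2=\overline A$. Then $M=R$, $V_2=\overline V_1$, and $\sum_k\E_kW=R^2+O_\prec(n^{-3/2})$ entrywise. The claims for $R_{ij}$ follow from $\Delta_kR_{ij}=W_{ij}$ and $(R^2)_{ij}\le(x_i+x_j)/2$.

For the other claims we need a cancellation. We have $(V_1R)_{il}=A_{ik}(A\varphi)_k$, where $\varphi_s=A_{si}R_{sl}$ does not depend on $k$ and $\|\varphi\|\prec n^{-1}$. Also $(JR)_{il}\prec n^{-2}$. By \eqref{eqn:Contraction} and \eqref{eqn:Xi},
\begin{equation}\label{eqn:Cancel}
\sum_k\E_k\big((WR)_{il}\big)^2\prec n^{-3},\qquad\text{hence}\qquad \sum_k\E_k(WR^2W)_{ii}\prec n^{-2}.
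\end{equation}

Expand $((R+W)^4)_{ii}$ as a sum over closed walks, and remove the walks through $k$. This gives
\begin{align*}
\Delta_kz_i={}&2(WR^3)_{ii}+2(RWR^2)_{ii}+(WR^2W)_{ii}\\
&-w_k\big[2R_{ik}(R^3)_{ki}+((R^2)_{ik})^2\big]+O_\prec(n^{-5/2}).
\end{align*}
Indeed, each omitted word has at least two letters $W$, one of them interior. We bound its interior letters in operator norm and its end letters by row norms. Among the removed walks, those which use $W$ or visit $k$ twice contribute $O_\prec(n^{-5/2})$ by the entrywise bounds in \eqref{eqn:Sizes}.

The first displayed term is $\prec n^{-3/2}$, and its square is at most $4z_i(WR^2W)_{ii}$. The others are $\prec n^{-2}$. So \eqref{eqn:Cancel} gives $\Gamma z_i\prec n^{-3}$ and
\[
\cL z_i=4(R^5)_{ii}-3z_i+O_\prec(n^{-3/2}).
\]
Since $(R^5)_{ii}\le\|R\|z_i$, the bound on $\cL z_i$ follows.

In the same way,
\[
\Delta_kx_i=2(WR)_{ii}+(W^2)_{ii}-w_k(R_{ik})^2+O_\prec(n^{-5/2}),
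\]
and \eqref{eqn:Cancel} gives $\Gamma x_i\prec n^{-3}$. We have $(W_{il})^2\le4\xi^2R_{ik}R_{kl}R_{li}+O_\prec(n^{-7/2})$, so $\cL x_i\le6(R^3)_{ii}-x_i+O_\prec(n^{-3/2})$. Finally, $6(R^3)_{ii}\le6\sqrt{x_iz_i}\le x_i+9z_i$.
\end{proof}

The coefficient one in $\cL z_i\le z_i$ matches the decay rate of $n_t$. Thus $nz_i$ is nearly a supermartingale, and we can control it over the whole interval $[0,t_*]$.

\begin{thm}\label{thm:Persistence}
There is $\eps_0>0$ such that for $\eps\le\eps_0$ and $t\le t_*$,
\[
\bP(\sigma\le t)\le C_\eps n_t^{-4},\qquad \E\big[\|R\|_2^4;\,t<\sigma\big]\le C,
\]
where $R$ is evaluated at time $t$. The last constant does not depend on $\eps$.
\end{thm}

\begin{proof}
Choose $\eps_0$ so that the factors $n^{C\eps}$ in this section are at most $n^{1/4}$. In the protected process, with first irregular time $\hat\sigma$, put
\[
\mathsf r=nR_{ij},\qquad \mathsf x=n(x_i+x_j),\qquad \mathsf z=1+n(z_i+z_j).
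\]
Discarding a site can only decrease these quantities. Let $\cG=\partial_t+\cL$. If $F\ge0$ has bounded jumps and $m\ge2$, Taylor's formula gives $\cG F^m\le mF^{m-1}\cG F+C_m(1+F)^{m-2}\Gamma F$. By Proposition \ref{prop:Local} and Young's inequality, before $\hat\sigma$ we have
\begin{gather*}
\cG\mathsf z^m\le C_mn^{-1/4}\mathsf z^m,\qquad \cG\mathsf x^m\le-\mathsf x^m+C_m\mathsf z^m,\\
\cG\mathsf r^m\le-\mathsf r^m+C_m(1+\mathsf x^m).
\end{gather*}
Let $\alpha_{ij}=\E(1+\mathsf r_0^m+\mathsf x_0^m)$. If the initial state is regular, then $\mathsf z_0\le1+\|R\|^2\mathsf x_0\le C(1+\mathsf x_0)$. Also $\int_0^{t_*}n^{-1/4}dt\le4$. Dynkin's formula and Gronwall's inequality, applied to the three inequalities in turn, give $\E[\mathsf z_t^m+\mathsf x_t^m;t<\hat\sigma]\le C_m\alpha_{ij}$ and
\begin{equation}\label{eqn:Stopped}
\E\big[e^{t\wedge\hat\sigma}\mathsf r_{t\wedge\hat\sigma}^m\big]\le C_me^t\alpha_{ij}.
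\end{equation}

The protected process is independent of $\tau_i,\tau_j$, and it agrees with the original process as long as $i,j\in S_t$. Put $\pi_{ij}(t)=\bP(\tau_i,\tau_j>t)=(n_t/N)^{|\{i,j\}|}$. At time zero, $Nx_i=N^{-1}\sum_lw_l(NR_{il})^2$. Hence Theorem \ref{thm:Moments} and Jensen's inequality give
\begin{equation}\label{eqn:Alpha}
\sum_{i,j\in S_0}w_iw_j\pi_{ij}(t)\alpha_{ij}\le C_mn_t^2 .
\end{equation}
It follows that $\Phi=n^{-2}\sum_{i,j\in S_t}w_iw_j(nR_{ij})^8$ satisfies $\E[\Phi;t<\sigma]\le C$. By H\"older's inequality, $\|R\|_2^4\le(w(S_t)/n)^3\Phi^{1/2}$. The moments of $w(S_t)/n$ are bounded, because $w(S_t)$ is a sum of independent $[0,1]$-valued variables with total mean at most $Cn$. Cauchy-Schwarz gives the second assertion.

For the first, suppose that $\sigma\in[s,t]$ with $t-s\le1$. One possibility is that $|S_s|\ge n_t^{1+\eps}$. This has probability at most $C_\eps n_t^{-4}$, since $|S_s|$ is binomial with mean at most $Cn_t\log n_t$. Otherwise, some $i,j\in S_\sigma$ have $\hat\sigma=\sigma$ and $\mathsf r_{\hat\sigma}\ge n_t^\eps$. Such a pair satisfies $\tau_i,\tau_j>s$ and $w_iw_j\ge n_t^{-4}/C$. By \eqref{eqn:Stopped}, \eqref{eqn:Alpha} and a union bound, this has probability at most $C_mn_t^{6-m\eps}$. Take $m\ge10/\eps$ and sum over intervals.
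\end{proof}

\subsection{Relative entropy}

\begin{thm}\label{thm:Upper}
For $\eps\le\eps_0$,
\[
\E D(\P_N\|\Q_N)\le\frac12\int_0^{t_*}\E\big[\|R\|_2^2;\,t<\sigma\big]\,dt+C_\eps .
\]
In particular, $I_N\le C\log N$.
\end{thm}

\begin{proof}
Let $\sigma_*=\sigma\wedge t_*$ and $L_k=-X_k\log\rho_k-(1-X_k)\log(1-\rho_k)$. Apply the chain rule for relative entropy up to time $\sigma_*$, and drop the nonnegative conditional entropy of the unrevealed sites. Since each site of $S_t$ is revealed at rate one,
\[
\E D(\P_N\|\Q_N)\le\E\int_0^{\sigma_*}\sum_{k\in S_t}\kl(K_{kk},\rho_k)\,dt+\E\sum_{k\text{ unrevealed at }\sigma_*}L_k .
\]

Discarded sites contribute $O(1)$ to the last term, by \eqref{eqn:Discard}. The sum $\Lambda_t=\sum_{k\in S_t}L_k$ is nonincreasing. The clocks are independent of $X$ and $\E L_k^2\le Cq^{k/2}$, so $\E\Lambda_t^2\le Cn_t^2$. Splitting according to the integer part $s$ of $\sigma$, Cauchy-Schwarz and Theorem \ref{thm:Persistence} give
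\[
\E\Lambda_{\sigma_*}\le\E\Lambda_{t_*}+C_\eps\sum_{0\le s\le t_*}n_s\cdot n_s^{-2}\le C_\eps .
\]

By Taylor's formula, the integrand in the first term is $\frac12\Tr R+O_\prec(n^{-1/2})$. From \eqref{eqn:Update} and \eqref{eqn:Xi},
\[
\cL\Tr R=-\Tr R+\|R\|_2^2+O_\prec(n^{-1/2}).
\]
Now $\Tr R$ is nonnegative, decreases under discarding, and has bounded initial expectation by Theorem \ref{thm:Moments}. Dynkin's formula gives
\[
\E\int_0^{\sigma_*}\Tr R\,dt\le\E\int_0^{\sigma_*}\|R\|_2^2\,dt+C ,
\]
which proves the first claim. The second follows from Theorem \ref{thm:Persistence} and \eqref{eqn:Split}.
\end{proof}

\section{Two Environments}
To find the constant, we compare the predictions that two environments make from the same record. Their difference is the vector $y\in\ell^2(S_t,w)$ with entries
\[
y_k=A_{kk}-A'_{kk}=(K_{kk}-K'_{kk})/w_k .
\]
Under $\bP$, the second environment $U'$ is an independent Haar unitary.

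\subsection{Evolution of traces}
For $A_1,A_2\in\{A,\overline A,A',\overline{A'}\}$, write $M=A_1\circ A_2$, $\widetilde M=A_1\circ\overline A_2$ and $R_a=A_a\circ\overline A_a$. Fix an even integer $\ell\ge4$. The constants in $\prec$ may now depend on $\ell$.

\begin{prop}\label{prop:Traces}
Before $\sigma\wedge\sigma'$, up to errors $O_\prec(n^{-1/2})$,
\begin{align}
\cL\Tr M^\ell&=\ell(\Tr M^{\ell+1}-\Tr M^\ell),\label{eqn:High}\\
\cL\Tr R_1R_2&=-2\Tr R_1R_2+\Tr\big(R_1^2R_2+R_1R_2^2+2M^3+2\widetilde M^3\big),\label{eqn:Two}\\
\cL\|y\|^2&=-\|y\|^2+\|R-R'\|_2^2+2\langle y,R'y\rangle.\label{eqn:y}
\end{align}
Each of these three observables is $\prec1$. It changes by $O_\prec(n^{-1/2})$ when a site is revealed, and by $O_\prec(n^{-3})$ when a site is discarded. For the first two, $\Gamma\prec n^{-1/2}$. For the third,
\[
\Gamma\|y\|^2\prec\|Ry\|^2+\|R'y\|^2+n^{-1}.
\]
\end{prop}

\begin{proof}
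By \eqref{eqn:Sizes}, $\|M\|_2\prec1$ and $\|W\|_2\prec n^{-1/2}$. Deleting a site $k$ changes each observable by $O_\prec(w_k/n)$, and $w_k\le Cn^{-2}$ when $k$ is discarded.

A word of length $\ell$ in $M,W$ with at least two letters $W$ has trace $\prec\|W\|\|W\|_2\prec n^{-3/2}$. Removing walks through $k$ as before, we obtain
\[
\Delta_k\Tr M^\ell=\ell\Tr M^{\ell-1}W-\ell w_k(M^\ell)_{kk}+O_\prec(n^{-3/2}).
\]
The quantities $\Tr M^{\ell-1}V_a$, $\Tr M^{\ell-1}J$ and $(M^\ell)_{kk}$ are all $\prec n^{-1}$. Together with \eqref{eqn:Xi} and $\sum_kw_kJ=M^2$, this proves the claims for $\Tr M^\ell$.

Next, $\Tr R_1R_2=\Tr M^2$, and
\[
\Delta_k\Tr M^2=2\Tr MW+\Tr(\xi_1V_1+\xi_2V_2)^2-2w_k(M^2)_{kk}+O_\prec(n^{-3/2}).
\]
All contributions are $\prec n^{-1}$, except those of
\[
\beta_k=\Tr MV_1=\big(A_1(A_1\circ R_2)A_1\big)_{kk}
\]
and of its counterpart with $V_2$. We have $\beta_k\prec n^{-1/2}$, and by \eqref{eqn:Contraction},
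\[
\sum_kw_k|\beta_k|\le|S_t|^{1/2}\|A_1\circ R_2\|_2\prec1 .
\]
So these terms contribute $O_\prec(n^{-1/2})$ to both $\cL$ and $\Gamma$. The other terms give \eqref{eqn:Two}, by the identities
\begin{gather*}
\sum_kw_k\Tr MJ=\Tr M^3,\qquad \sum_kw_k\Tr V_1V_2=\Tr\widetilde M^3,\\
\sum_kw_k\Tr V_1^2=\Tr R_1^2R_2,\qquad \sum_kw_k\Tr V_2^2=\Tr R_1R_2^2 .
\end{gather*}

Finally, revealing $k$ adds $\xi'R'_{ik}-\xi R_{ik}$ to $y_i$. Hence, up to $O_\prec(n^{-3/2})$,
\[
\Delta_k\|y\|^2=2\xi'(R'y)_k-2\xi(Ry)_k+\|\xi'R'_{\cdot k}-\xi R_{\cdot k}\|^2-w_ky_k^2 .
\]
The first two terms are $\prec n^{-1/2}$ and the last two are $\prec n^{-1}$. The remaining claims follow from \eqref{eqn:Xi}.
\end{proof}

\subsection{Relaxation}
For a time $T$, define a second law $\bP_T^*$ of $(U,U',\cO_T)$ as follows. Sample $(U,\cO_T)$ as usual, and then draw $U'$ independently from the conditional law of $U$ given $\cO_T$. Under this law, $(U,\cO_T)$ and $(U',\cO_T)$ have the same distribution. This is the Nishimori identity of Bayesian inference \cite{ZK}.

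\begin{thm}\label{thm:Relax}
For every $\delta\in(0,1/4)$ there is $\eps\in(0,\eps_0]$ with the following property. For all large $N$ and all $T\in[3\delta\log N,(1-\delta)\log N]$, with $\bP_T^*$-probability at least $1-\delta$, we have $T<\sigma\wedge\sigma'$ and, at time $T$,
\[
\big|\|R\|_2^2-2\big|\le\delta,\qquad\big|\|y\|^2-2\big|\le\delta .
\]
\end{thm}

\begin{proof}
At time zero, Theorem \ref{thm:Gap} gives $\Tr R^\ell\le1+o(1)+\gamma^{\ell-2}\|R\|_2^2$ with overwhelming probability, and Theorem \ref{thm:Moments} gives $\E\|R\|_2^2\le C$. Fix an even $\ell\ge4$ so that, for large $N$, we initially have $\Tr R^\ell\le5/4$ with probability at least $1-\delta/4$.

Call a quantity \emph{negligible} if it is $O(N^{-a})$, with $a>0$ independent of $\eps$ once $\eps$ is small. Since $N^\delta\le n\le N$ on $[0,T]$, anything $\prec n^{-1/2}$ is negligible. So is a negligible quantity multiplied by $O_\prec(1)$. We use these rules finitely often and choose $\eps$ last. All estimates are uniform in $T$.

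\emph{Step 1: the good event.} Consider the following conditions on one environment:
\begin{enumerate}
\item[(a)] $T<\sigma$, and $\Tr R^\ell\le5/4$ at time zero;
\item[(b)] $w(S_t)\ge n_t/C$ for all $t\le T$;
\item[(c)] $\sum_{j\text{ discarded by time }t}K_{jj}\le N^{\delta\eps}$ for all $t\le T$.
\end{enumerate}
Condition (a) fails with probability at most $\delta/4+o(1)$, by Theorem \ref{thm:Persistence}. Condition (b) fails with probability $o(1)$, by the Chernoff bound applied at integer times to the clocks of the sites $k<N$. The sum in (c) is at most the conditional expectation of the number of particles on all sites ever discarded, given $U$, the clocks and $\cO_t$. This is a martingale of bounded mean, by \eqref{eqn:Discard}, so Doob's inequality shows that (c) fails with probability $o(1)$. By the Nishimori identity, both environments satisfy (a)--(c) with $\bP_T^*$-probability at least $1-\delta/2-o(1)$.

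For conditions involving both environments we change measure. As laws of $(U,U',\cO_T)$,
\[
D(\bP_T^*\|\bP)=I(U;\cO_T)\le I_N\le C\log N
\]
by Theorem \ref{thm:Upper}. The entropy inequality gives
\[
\bP_T^*(E)\le\frac{C\log N+\log2}{\log(1/\bP(E))}.
\]
Thus an event of overwhelming $\bP$-probability has $\bP_T^*$-probability $1-o(1)$. By Theorem \ref{thm:Gap}, we may therefore assume that every product $M$ other than $R,R'$ initially has norm at most $N^{-1/5}$. Its trace $\Tr M^\ell$ is then initially negligible.

Under $\bP$, each observable $F$ of Proposition \ref{prop:Traces}, stopped at $T\wedge\sigma\wedge\sigma'$, equals $F(0)+\int\cL F\,dt$ plus a martingale plus the effect of discarding. The last is negligible, since $O_\prec(n)$ sites are discarded per unit time. We use the Bernstein-Freedman inequality \cite{vdG}: a martingale started at zero, with jumps at most $b$ and predictable quadratic variation at most $v$, ever exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2bx))$. It shows that the martingales associated with \eqref{eqn:High} and \eqref{eqn:Two} are uniformly negligible with overwhelming $\bP$-probability. We assume this as well. Steps 2 and 3 are then deterministic.

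\emph{Step 2: the spectra.} Let $v$ be the positive constant unit vector of $\ell^2(S_t,w)$, and let $\Pi$ be the projection onto it. By \eqref{eqn:Rows}, (b) and (c),
\[
\langle v,Rv\rangle=1+O_\prec(n^{-1/2}).
\]
So the top eigenvalue of $R$ is $1+O_\prec(n^{-1/2})$, and likewise for $R'$.

If $M\in\{R,R'\}$, put $F=\Tr M^\ell-1$ and let $\mu$ range over the other eigenvalues. For the remaining products, put $F=\Tr M^\ell$ and let $\mu$ range over all eigenvalues. Up to negligible errors, $F=\sum\mu^\ell$ and $\cL F=-\ell\sum\mu^\ell(1-\mu)$. While $F\le1/2$, every $\mu$ satisfies $\mu^\ell\le2/3$, and so $\ell(1-\mu)\ge1-\mu^\ell\ge1/3$. In that range $\cL F\le-F/3$, up to a negligible error.

The continuous function $F(0)+\int_0^t\cL F$ starts at or below $1/4$ and is negligibly close to $F$. By the differential inequality it never reaches $1/3$, and $F(t)\le e^{-t/3}$ up to a negligible error. For $t\in[\delta\log N,T]$, all the eigenvalues $\mu$ are therefore negligible. The estimate for $\langle v,Rv\rangle$ then forces the top eigenvector to be close to $v$. Thus $\|R-\Pi\|$, $\|R'-\Pi\|$, and $\|M\|$ for all other products $M$, are negligible.

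\emph{Step 3: quadratic traces.} On $[\delta\log N,T]$, we evaluate the cubic traces in \eqref{eqn:Two} using Step 2 and the bound $|\Tr M_1M_2M_3|\le\|M_1\|\|M_2\|_2\|M_3\|_2$. For $A_1=A_2=A$ we have $\widetilde M=R$, while for $(A_1,A_2)=(A,A')$ both $M$ and $\widetilde M$ have negligible norm. Up to negligible errors,
\[
\cL\Tr R^2=-2\Tr R^2+4,\qquad \cL\Tr RR'=-2\Tr RR'+2 .
\]
The first equation also holds for $R'$. Integrating, we find on $[2\delta\log N,T]$ that $\Tr R^2$ and $\Tr R'^2$ are negligibly close to $2$, and $\Tr RR'$ to $1$. Hence $\|R-R'\|_2^2$ is negligibly close to $2$.

\emph{Step 4: the predictions.} The projections $K$ and $K'$ have the same rank, namely the number of unrevealed particles. By (b) and (c),
\[
\langle v,y\rangle=w(S_t)^{-1/2}\sum_{k\in S_t}(K_{kk}-K'_{kk})\prec n^{-1/2}.
\]
By Step 2, $\|Ry\|$ and $\|R'y\|$ are negligible on $[2\delta\log N,T]$. On this interval we therefore have $\Gamma\|y\|^2\le N^{-a}$ for a deterministic $a>0$. Moreover, \eqref{eqn:y} and Step 3 give
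\[
\cL\|y\|^2=-\|y\|^2+2
\]
up to a negligible error.

Integrate the predictable indicator that $\Gamma\|y\|^2\le N^{-a}$ at time $t-$ against the stopped martingale part of $\|y\|^2$. By the Bernstein-Freedman inequality, the result is uniformly negligible with overwhelming $\bP$-probability, and so with $\bP_T^*$-probability $1-o(1)$. On the good event, its increments on $(2\delta\log N,T]$ are those of the full martingale part. Integrating the last display over this interval, whose length is at least $\delta\log N$, shows that $\|y\|^2-2$ is negligible at time $T$.
\end{proof}

\subsection{The information in one sample}

\begin{thm}\label{thm:Main}
Fix $c>0$ and let $q=e^{-c/N}$. As $N\to\infty$,
\[
I(U_N;\lambda)\sim\frac12\log N,
\]
and
\[
\E D(\P_N\|\Q_N)\sim\log N,\qquad D(\overline\P_N\|\Q_N)\sim\frac12\log N .
\]
\end{thm}

\begin{proof}
Fix $\delta\in(0,1/4)$, take $\eps$ from Theorem \ref{thm:Relax}, and let $\mathcal W=[3\delta\log N,(1-\delta)\log N]$. By Theorems \ref{thm:Persistence} and \ref{thm:Relax} and Cauchy-Schwarz, $\E[\|R\|_2^2;t<\sigma]$ is at most $2+C\sqrt\delta$ for $t\in\mathcal W$, and at most $C$ elsewhere. Here $C$ does not depend on $\delta$ or $\eps$. Applying Theorem \ref{thm:Upper}, and letting $N\to\infty$ and then $\delta\to0$, we obtain
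\begin{equation}\label{eqn:UpperFinal}
\E D(\P_N\|\Q_N)\le(1+o(1))\log N .
\end{equation}

The clocks are independent of $(U,X)$, so data processing and the chain rule give
\[
I_N\ge I(U;\cO_{t_*})=\int_0^{t_*}\E\sum_{k\in S_t}\kl\big(K_{kk},\E[K_{kk}\mid\cO_t]\big)\,dt .
\]
Fix $t\in\mathcal W$, condition on $\cO_t$, and fix $k\in S_t$. Write $p=K_{kk}$ and $p'=K'_{kk}$, and let $\hat p$ be the mean of $p$ given also that $t<\sigma$. The mean minimizes the expected value of $\kl(p,\cdot)$. On $\{t<\sigma\}$, both $p$ and $\hat p$ equal $\rho_k+o(w_k)$ uniformly. With all expectations conditional on $\cO_t$, we get
\begin{align*}
\E\kl(p,\E p)&\ge\E[\kl(p,\hat p);\,t<\sigma]\ge\frac{1-o(1)}{2w_k}\E[(p-\hat p)^2;\,t<\sigma]\\
&\ge\frac{1-o(1)}{4w_k}\E_t^*[(p-p')^2;\,t<\sigma\wedge\sigma'].
\end{align*}
The last step uses that $U,U'$ are conditionally independent and identically distributed under $\bP_t^*$. Summing over $k$ and applying Theorem \ref{thm:Relax},
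\begin{align*}
I_N&\ge\frac{1-o(1)}4\int_{\mathcal W}\E_t^*\big[\|y\|^2;\,t<\sigma\wedge\sigma'\big]\,dt\\
&\ge\frac{1-o(1)}4(2-\delta)(1-\delta)(1-4\delta)\log N .
\end{align*}
Hence $I_N\ge(\frac12-o(1))\log N$. By \eqref{eqn:Counting}, the same lower bound holds for $D(\overline\P_N\|\Q_N)$. By \eqref{eqn:Split} and \eqref{eqn:UpperFinal}, the sum of the two is at most $(1+o(1))\log N$. All three assertions follow.
\end{proof}

\subsection{Entropy and characters}
Define
\[
\eta_c=\int_0^\infty\ent(\varrho(x))\,dx,\qquad
\varrho(x)=\begin{cases}1-e^{-c}\cosh(cx),&0\le x\le1,\\ e^{-cx}\sinh c,&x\ge1.\end{cases}
\]
Theorem \ref{thm:Main} determines the entropy of CUE-Schur measure to two orders. It also determines the mean logarithmic size of the character selected by the measure.

\begin{cor}\label{cor:Entropy}
Fix $c>0$ and let $q=e^{-c/N}$. As $N\to\infty$,
\begin{align*}
\E H(\P_N)&=\eta_cN-(1+o(1))\log N,\\
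H(\overline\P_N)&=\eta_cN-(\tfrac12+o(1))\log N .
\end{align*}
If $\lambda$ is sampled from $\P_N$, then
\[
\E\log|s_\lambda(U_N)|^2=\Big(\frac{2(1-e^{-c})}c+\int_c^\infty\frac{e^{-x}}x\,dx-\eta_c\Big)N+(1+o(1))\log N .
\]
\end{cor}

\begin{proof}
Theorem \ref{thm:Mean} gives $\rho_k=\varrho(k/N)+O(q^k/N)$, and between these two values $|\ent'|\le C(1+k/N)$. Since $\ent\circ\varrho$ has bounded variation, $H(\Q_N)=\eta_cN+O(1)$. The entropy formulas now follow from \eqref{eqn:Entropies} and Theorem \ref{thm:Main}.

By the definition of $\P_N$,
\[
\E\log|s_\lambda(U_N)|^2=\E\log Z_N+\frac cN\E|\lambda|-\E H(\P_N).
\]
For every $q\in(0,1)$ we have $\E\log Z_N=\sum_{d\ge1}q^d\min(d,N)/d$, by \cite[Theorem 2.1]{Novak}. Differentiating gives $\E|\lambda|=q(1-q^N)/(1-q)^2$. At $q=e^{-c/N}$, up to errors $O(1)$,
\[
\E\log Z_N=\Big(\frac{1-e^{-c}}c+\int_c^\infty\frac{e^{-x}}x\,dx\Big)N,\qquad \frac cN\E|\lambda|=\frac{1-e^{-c}}cN .
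\]
Substituting these values completes the proof.
\end{proof}

\end{document}
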